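# Almost global convergence of a quaternion iteration in identifying separated bilinear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating least squares iteration for bilinear models can be trapped at false fixed points, even with exact and persistently exciting data. It is shown in this paper that the traps disappear when the parameters take quaternion values, provided that the model is *separated*: the regressor blocks belonging to different entries of one parameter vector are asymptotically orthogonal. Under persistent excitation with any condition number, noise uncorrelated with the regressors and enough data, the damped iteration converges from almost every initial value to the global least squares estimate of the original model. Fewer than four components do not suffice, nor does over-parameterization of any fixed rank, and separation cannot be dropped. For exactly separated models with small noise, a regularized version obeys an error bound that needs no excitation condition. The results are applied to Hammerstein systems with coloured Gaussian or periodic random inputs, and to LNL (Wiener–Hammerstein) systems with an FIR front block and a nonparametric nonlinearity represented by a kernel machine. For LNL systems the prediction error can be made arbitrarily small under mixing inputs and summability conditions. Both factors of the bilinear model are recovered under i.i.d. inputs and non-degeneracy conditions.

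**Keywords:** Bilinear models; Hammerstein models; Wiener–Hammerstein models; Iterative algorithm; Fixed point; Quaternions; Kernel machine

## 1. Introduction

Bilinear models appear in the identification of block-oriented systems [1], in blind calibration and deconvolution [2], and in matrix completion [3]. For example, a Hammerstein system is bilinear in its linear and nonlinear blocks. A cascade of a linear (L), a static nonlinear (N) and a linear (L) subsystem also becomes bilinear once its first two blocks are merged into one function of the recent inputs [4].

The classical way to identify such models is the iteration of Narendra and Gallman [5], which estimates the two parameter vectors in turn by least squares. Stoica [6] showed that it can fail. Normalized versions were analyzed in [7,8], where convergence to the true parameters from a general initial value relies on white inputs. Li, Wen and Zhang [4] took up general bilinear models and LNL systems. They stated that, under a full rank condition, the iteration is asymptotically a contraction with a unique fixed point. However, Example 4 below shows that full rank alone cannot give global uniqueness. In practice false fixed points are avoided by computing an initial estimate with a different method [1,2,9,10], which leaves the convergence problem of the iteration itself open.

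The same difficulty is known in low-rank optimization. Global guarantees are available for random measurements [3,11] and for positive factors [12]. For a symmetric rank-one problem with condition number $\kappa$, false local minima are excluded if $\kappa<3$, or if the search rank exceeds $(\kappa-1)^2/4$, and these thresholds are sharp [13]. Rank-one completion can have exponentially many false minima [14]. Conditions on $\kappa$ are of little help in identification, where coloured inputs and kernel expansions make $\kappa$ arbitrarily large.

In this paper we keep the least squares cost and the alternating iteration, add damping, and let both parameter vectors have quaternion entries. We consider separated models, in which the limiting Gram matrix of the regressors is block diagonal with arbitrary positive definite blocks. The results are as follows.

1. For enough data, the iteration converges from almost every initial value to the global least squares estimate of the original model, whatever the condition number (Theorem 2.1).
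2. For exactly separated models with ridge parameter $\lambda$ and noise at most $\lambda^2$, the mean square fitting error of the limit is $O(\lambda^{1/3})$. The constant depends only on norm bounds, and no rank condition is needed (Theorem 2.2).
3. These theorems give convergence for Hammerstein systems with coloured Gaussian or periodic random inputs, and for the kernel machine formulation of LNL systems (Theorems 3.1 and 3.2).

The proofs rest on the fact that $1/(1+|s|^2)$ is superharmonic on $\mathbb R^r$ exactly when $r\ge4$. The closest earlier work concerns synchronization on spheres and orthogonal groups [15,16]. There, a relaxation by a fixed number of dimensions removes false minima on every connected graph. We borrow from it the idea of averaging the Hessian over a family of directions built from the true solution. Those results concern unknowns of fixed norm and do not cover bilinear least squares. To our knowledge, the use of quaternions for this purpose is new.

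Section 2 presents the models, the algorithm and its convergence. Hammerstein and LNL systems are treated in Section 3. Section 4 gives examples showing that the main hypotheses are needed, and Section 5 concludes the paper.

## 2. Bilinear models and quaternion fixed point iteration

We first describe the models and write the algorithm as a fixed point iteration $a\mapsto T(a)$. We then show that almost every trajectory ends at a second-order point of a reduced cost, and determine these points.

### 2.1. Bilinear models

Consider the model
$$y_i=\sum_{k=1}^M\sum_{l=1}^L\Psi^i_{kl}\,a_l^\circ b_k^\circ+v_i,\qquad i=1,\dots,N,$$
with real or complex data, noise $v_i$, and unknown nonzero vectors $a^\circ\in\mathbb C^L$ and $b^\circ\in\mathbb C^M$. An additional linear term, as in [4], can first be removed by projection. With $A_k=(\Psi^i_{kl})_{i,l}\in\mathbb C^{N\times L}$ and $A=[A_1\ \dots\ A_M]$, the model reads
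$$Y=\sum_{k=1}^M A_ka^\circ b_k^\circ+v. \tag{1}$$
A prime denotes the transpose and a star the conjugate transpose. The limits below are for $N\to\infty$.

**Assumption 1.** $N^{-1}A^*v\to0$.

**Assumption 2.** $N^{-1}A^*A\to\Gamma$, and $\Gamma$ is positive definite.

**Assumption 3.** The model is *separated*: $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_M)$ with $L\times L$ blocks.

**Remark 1.** Assumptions 1 and 2 are the usual conditions on noise and persistent excitation. Assumption 3 imposes no relation among the blocks $\Gamma_k$. A Hammerstein model with i.i.d. input and centred basis functions is the special case of equal blocks.

We call the model *exactly separated* if $A_j^*A_k=0$ for $j\ne k$. This holds whenever each observation involves only one entry of $b^\circ$. In that case
$$\frac1N\Big\|Y-\sum_kA_kab_k\Big\|^2=\frac1M\sum_k\|Y_k-G_kab_k\|^2+\text{const}, \tag{2}$$
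for example with $G_k=\sqrt{M/N}A_k$ and $Y_k=\sqrt{M/N}\,Y$. Conversely, any sum of this form defines an exactly separated model by stacking. Let $\mathcal P_k$ be the orthogonal projector onto the range of $G_k$. Replacing $Y_k$ by $\mathcal P_kY_k$ changes only the constant.

### 2.2. Iterative identification algorithm

Let $\mathbb H=\mathbb C\oplus\mathbb C\mathbf j\cong\mathbb R^4$ be the quaternions, with units $1,\mathbf i,\mathbf j,\mathbf k$. We use $|xz|=|x||z|$, $\overline{xz}=\bar z\bar x$ and $\operatorname{Re}(xz)=\operatorname{Re}(zx)$. Scalars multiply vectors from the right. Complex matrices act from the left, and hence separately on the two complex parts of a vector. Put $\langle p,q\rangle=\sum_i\bar p_iq_i$. Gradients, Hessians and "almost every" refer to $\mathbb H^L\cong\mathbb R^{4L}$.

For $a\in\mathbb H^L$, $b\in\mathbb H^M$ and $\lambda\ge0$, define
$$J(a,b)=\frac1N\Big\|Y-\sum_kA_kab_k\Big\|^2+\lambda\Big(\|a\|^2+\frac{\|b\|^2}{M}\Big),\qquad F(a)=\min_bJ(a,b). \tag{3}$$
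Fix a damping factor $\theta\in(0,1)$. One iteration consists of three steps.

*Step 1.* Compute $b(a)=\arg\min_bJ(a,b)$.

*Step 2.* Compute $\tilde a=\arg\min_xJ(x,b(a))$.

*Step 3.* Replace $a$ by $T(a)=(1-\theta)a+\theta\tilde a$.

We write $a^{(t+1)}=T(a^{(t)})$. For an exactly separated model, Steps 1 and 2 are
$$b_k=\frac{\langle G_ka,Y_k\rangle}{\|G_ka\|^2+\lambda},\qquad \tilde a=\Big(\sum_k|b_k|^2G_k^*G_k+M\lambda I\Big)^{-1}\sum_kG_k^*Y_k\bar b_k. \tag{4}$$

**Remark 2.** The matrix inverted in (4) is an ordinary $L\times L$ matrix, as in the classical iteration. Only the number of right-hand sides grows. If $\lambda=0$, then $F(ac)=F(a)$, $b(ac)=c^{-1}b(a)$ and $T(ac)=T(a)c$ for every nonzero $c\in\mathbb H$. The iterates may therefore be normalized without changing the estimated product $a\,b(a)'=(a_lb_k)_{l,k}$. We call $\{ac:c\ne0\}$ the *class* of $a$.

### 2.3. Convergence analysis

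A *second-order point* of $F$ is a point where $\nabla F=0$ and $\nabla^2F\succeq0$. Let $\Delta$ be the Laplacian in a variable $s\in\mathbb H$. The following lemma is the key to the paper.

**Lemma 2.1.** *Let $p\neq0$, $q$ and $y$ be quaternion vectors of the same length. Let $\Pi x=p\langle p,x\rangle/\|p\|^2$ and*
$$\phi(s)=\min_{\gamma\in\mathbb H}\|y-(p+qs)\gamma\|^2 .$$
*Then $\Delta\phi(0)=-8Q(y)/\|p\|^2$, where $Q$ is a real quadratic form, depending on $p$ and $q$, such that*
$$Q(q\gamma)=|\gamma|^2\|q-\Pi q\|^4\quad(\gamma\in\mathbb H), \tag{5}$$
$$|Q(y)-Q(x)|\le3\|q\|^2\|y-x\|\,\|y+x\|. \tag{6}$$

**Proof.** We have $\phi=\|y\|^2-U/D$, where
$$U(s)=|\langle p,y\rangle+\bar s\langle q,y\rangle|^2,\qquad D(s)=\|p+qs\|^2.$$
Put $\alpha=\langle q,y\rangle$ and $\eta=\langle q,\Pi y\rangle=\langle q,p\rangle\langle p,y\rangle/\|p\|^2$. At $s=0$,
$$\nabla U=2\alpha\overline{\langle p,y\rangle},\quad \Delta U=8|\alpha|^2,\quad \nabla D=2\langle q,p\rangle,\quad \Delta D=8\|q\|^2 .$$
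Hence $\nabla U\cdot\nabla D=4D\operatorname{Re}(\alpha\bar\eta)$ and $U|\nabla D|^2=4D^2|\eta|^2$. Also $U=D\|\Pi y\|^2$. Substituting into
$$\Delta\frac UD=\frac{\Delta U}{D}-\frac{2\nabla U\cdot\nabla D}{D^2}-\frac{U\Delta D}{D^2}+\frac{2U|\nabla D|^2}{D^3}$$
gives the stated formula with
$$Q(y)=|\alpha|^2-\operatorname{Re}(\alpha\bar\eta)+|\eta|^2-\|q\|^2\|\Pi y\|^2 .$$

For $y=q\gamma$ we have $\alpha=\|q\|^2\gamma$, $\eta=\|\Pi q\|^2\gamma$ and $\|\Pi y\|=\|\Pi q\||\gamma|$. Thus $Q(y)=|\gamma|^2(\|q\|^2-\|\Pi q\|^2)^2$, which is (5).

In general $|Q(y)|\le3\|q\|^2\|y\|^2$. The symmetric bilinear form of $Q$ therefore has norm at most $3\|q\|^2$. Evaluating it at $(y-x,y+x)$ gives (6). □

The next lemma does not need separation. Its proof adapts standard arguments for descent methods [17,18]. For $\lambda>0$ let $\Omega=\mathbb H^L$. For $\lambda=0$ let $\Omega$ be the set of $a$ with $\langle A_ka,Y\rangle\ne0$ for some $k$, which is the set where $F(a)<\|Y\|^2/N$.

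**Lemma 2.2.** *Suppose that $\lambda>0$, or that $\lambda=0$, $A$ has full column rank and $A^*Y\neq0$. Then $a^{(t)}$ converges to a critical point of $F$ in $\Omega$ for every $a^{(0)}\in\Omega$. For almost every $a^{(0)}\in\mathbb H^L$ the limit is a second-order point.*

**Proof.** The complement of $\Omega$ is empty or a real subspace of codimension at least four. So $\Omega$ is connected and has full measure.

Let $2H(a)$ be the Hessian of $J(\cdot,b(a))$, and let $\rho_1\le\rho_2$ be the extreme eigenvalues of $A^*A/N$. Since $\sum_k\|xb_k\|^2=\|x\|^2\|b\|^2$,
$$(\lambda+\rho_1\|b(a)\|^2)I\preceq H(a)\preceq(\lambda+\rho_2\|b(a)\|^2)I. \tag{7}$$
Both least squares problems are strictly convex on $\Omega$, so $F$ and $T$ are analytic there. With $\delta=\tilde a-a=-\tfrac12H^{-1}\nabla F(a)$,
$$F(T(a))\le J(a+\theta\delta,b(a))=F(a)-(2\theta-\theta^2)\,\delta'H\delta. \tag{8}$$
In particular $T(\Omega)\subset\Omega$.

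*Convergence.* If $\lambda>0$, then $a^{(t)}$ and $b(a^{(t)})$ are bounded by (8). In both cases (7) shows that the condition number of $H$ is bounded along the trajectory. Writing $F_t=F(a^{(t)})$, we obtain for some $\sigma>0$
$$F_t-F_{t+1}\ge\sigma\|\nabla F(a^{(t)})\|\,\|a^{(t+1)}-a^{(t)}\|. \tag{9}$$
Let $\bar F=\lim F_t$. If $F_t=\bar F$ for some $t$, the sequence is constant from then on by (8). Assume therefore that $F_t>\bar F$ for all $t$.

Put $\nu_t=1$ if $\lambda>0$ and $\nu_t=\|a^{(t)}\|$ if $\lambda=0$. The points $a^{(t)}/\nu_t$ lie in a compact set near which $F$ is analytic. By the Łojasiewicz inequality [17] and compactness, there are $c>0$ and $\vartheta\in(0,1)$ such that $\|\nabla F\|\ge c|F-\bar F|^\vartheta$ at all points of this set where $F$ is close enough to $\bar F$. Using scale invariance when $\lambda=0$, we get $\nu_t\|\nabla F(a^{(t)})\|\ge c(F_t-\bar F)^\vartheta$ for large $t$. Concavity and (9) then give
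$$(F_t-\bar F)^{1-\vartheta}-(F_{t+1}-\bar F)^{1-\vartheta}\ge(1-\vartheta)c\sigma\,\frac{\|a^{(t+1)}-a^{(t)}\|}{\nu_t}.$$
The right-hand sides are thus summable. If $\lambda=0$, this implies that $\log\|a^{(t)}\|$ converges. In both cases $a^{(t)}$ converges. The limit lies in $\Omega$ by (8) and is fixed by $T$, so it is a critical point.

*Avoidance of saddles.* At a critical point $x\in\Omega$,
$$DT(x)=I-\tfrac\theta2H(x)^{-1}\nabla^2F(x). \tag{10}$$
Since $F\le J(\cdot,b(x))$ with equality at $x$, we have $\nabla^2F(x)\preceq2H(x)$. So $DT(x)$ is diagonalizable with real eigenvalues at least $1-\theta>0$. The analytic function $\det DT$ is therefore not identically zero on $\Omega$, and it vanishes only on a null set. Elsewhere $T$ is a local diffeomorphism. Consequently preimages of null sets under $T$ are null.

If $x$ is not a second-order point, then $DT(x)$ has an eigenvalue larger than one. By the centre-stable manifold theorem [19, Theorem III.7], $x$ has a neighbourhood such that the points whose trajectories never leave it lie in a submanifold of positive codimension. Countably many such neighbourhoods cover all these $x$. A trajectory converging to one of them eventually stays in one of the neighbourhoods. Its initial value thus lies in a countable union of null sets. □

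We call the data *self-conjugate* if $a^\circ$ is real and complex conjugation of $(A,Y)$ only permutes the observations and the indices $k$. Real models and their discrete Fourier transforms have this property.

**Theorem 2.1.** *Let Assumptions 1–3 hold, with $\lambda=0$ and $\theta\in(0,1)$. For all sufficiently large $N$:*

*(i) The second-order points of $F$ in $\mathbb H^L\setminus\{0\}$ form a single class. It contains a vector $\hat a\in\mathbb C^L$, which is real for self-conjugate data.*

*(ii) The vector $\hat b=b(\hat a)$ is complex, and $(\hat a,\hat b)$ is a global least squares estimate for (1). Moreover $\hat a\hat b'\to a^\circ b^{\circ\prime}$ as $N\to\infty$.*

*(iii) For almost every $a^{(0)}\in\mathbb H^L$, the product $a^{(t)}b(a^{(t)})'$ converges to $\hat a\hat b'$. The normalized iteration is a contraction near $\hat a$, so the convergence is eventually geometric.*

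*If $v=0$ and the model is exactly separated with $A$ of full column rank, these conclusions hold for the given $N$, with $\hat a\hat b'=a^\circ b^{\circ\prime}$.*

**Proof.** Consider first the limiting cost
$$F_\infty(a)=\sum_k\min_\gamma\|\Gamma_k^{1/2}(a^\circ b_k^\circ-a\gamma)\|^2 .$$
Apply Lemma 2.1 with $p_k=\Gamma_k^{1/2}a$, $q_k=\Gamma_k^{1/2}a^\circ$ and $y=q_kb_k^\circ$. For every $a\neq0$,
$$\Delta F_\infty(a+a^\circ s)\big|_{s=0}=-8\sum_k\frac{|b_k^\circ|^2\,\|q_k-\Pi_kq_k\|^4}{\|p_k\|^2}. \tag{11}$$
If $\nabla^2F_\infty(a)\succeq0$, the left side is nonnegative. Taking $k$ with $b_k^\circ\ne0$, we get $q_k\in p_k\mathbb H$. Since $\Gamma_k$ is invertible, $a$ is in the class of $a^\circ$.

Let $\mathcal S=\{a^\circ+w:\langle a^\circ,w\rangle=0\}$. Every class close to that of $a^\circ$ meets $\mathcal S$ in exactly one point, which is close to $a^\circ$. If $\rho>0$ is the least eigenvalue of $\Gamma$, then on $\mathcal S$
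$$F_\infty(a^\circ+w)\ge\rho\|b^\circ\|^2\min_\gamma\|a^\circ-(a^\circ+w)\gamma\|^2=\rho\|b^\circ\|^2\frac{\|a^\circ\|^2\|w\|^2}{\|a^\circ\|^2+\|w\|^2}.$$
As $F_\infty(a^\circ)=0$, the restriction of $F_\infty$ to $\mathcal S$ has a positive definite Hessian on a closed ball $\mathcal B\subset\mathcal S$ centred at $a^\circ$.

The function $F(a)-\|Y\|^2/N$ is jointly analytic in $a\ne0$, the positive definite matrix $A^*A/N$ and the vector $A^*Y/N$. By Assumptions 1–3 it converges to $F_\infty$ minus a constant, in $C^2$ on compact sets not containing $0$. Therefore the second-order points of $F$ on the unit sphere can accumulate only in the class of $a^\circ$. For large $N$ each of their classes meets $\mathcal B$, and $F$ has a positive definite Hessian along $\mathcal S$ throughout $\mathcal B$. There is thus at most one such class. A global minimizer exists by scale invariance and is a second-order point, so there is exactly one. Let $\hat a$ be its point in $\mathcal B$. Then $\hat a\to a^\circ$ and $b(\hat a)\to b^\circ$.

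The map $x\mapsto\mathbf ix\mathbf i^{-1}$ is an isometric automorphism of $\mathbb H$ whose fixed set is $\mathbb C$. Applied entrywise, it preserves $J$, $F$ and $\mathcal B$. By uniqueness it fixes $\hat a$ and $\hat b$, which are therefore complex. They minimize $J$ over all quaternion pairs, hence also over all complex pairs. The automorphism $x\mapsto\mathbf jx\mathbf j^{-1}$ acts on $\mathbb C$ as conjugation. For self-conjugate data it also preserves $F$ and $\mathcal B$, so $\hat a$ is real. This proves (i) and (ii).

Convergence in (iii) follows from (i) and Lemma 2.2. The kernel of $\nabla^2F(\hat a)$ contains $\hat a\mathbb H$, and the Hessian is positive definite along the complementary space $\mathcal S-a^\circ$. So the kernel equals $\hat a\mathbb H$. By Remark 2, $T$ induces a map on $\mathcal S$ near $\hat a$. Its derivative at $\hat a$ is the map induced by (10) on $\mathbb H^L/\hat a\mathbb H$, whose eigenvalues lie in $[1-\theta,1)$. The induced map is thus a local contraction in a suitable norm. The product $a\,b(a)'$ depends smoothly on the class of $a$, which proves (iii).

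Under the hypotheses of the last statement, $F=F_\infty$ with $\Gamma=A^*A/N$, and no limit is needed. □

**Remark 3.** With $G_k=\operatorname{diag}(\sqrt{W_{1k}},\dots,\sqrt{W_{Lk}})$, the last statement covers the cost $\sum_{l,k}W_{lk}|X_{lk}-a_lb_k|^2$ for any nonzero rank-one matrix $X$ and arbitrary positive weights. It also covers noise-free blind gain calibration with arbitrary sensing matrices of full column rank. With noise, conditioning affects how large $N$ must be, but it never creates a trap in the limit.

### 2.4. Convergence without persistent excitation

A kernel expansion becomes more ill conditioned as it becomes more accurate. To treat nonparametric models we need a bound that does not involve the least eigenvalue. We write $\operatorname{avg}$ for $M^{-1}\sum_k$.

**Theorem 2.2.** *Consider an exactly separated model in the form (2), with $0<\lambda\le1$. Suppose that some $a^\circ$, $b^\circ$ and $\Lambda\ge1$ satisfy, for all $k$,*
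$$\operatorname{avg}G_k^*G_k\preceq\Lambda I,\qquad \|a^\circ\|,\ \|G_ka^\circ\|,\ |b_k^\circ|\le\Lambda,\qquad \|\mathcal P_kY_k-G_ka^\circ b_k^\circ\|\le\lambda^2. \tag{12}$$
*Let $a$ be any point with*
$$\|\nabla F(a)\|\le\lambda,\qquad\nabla^2F(a)\succeq-\lambda I, \tag{13}$$
*and let $b=b(a)$. Then*
$$\operatorname{avg}\|G_kab_k-G_ka^\circ b_k^\circ\|^2\le C\lambda^{1/3}, \tag{14}$$
*where $C$ depends only on $\Lambda$. In particular, for $\theta\in(0,1)$ the iteration converges from almost every initial value to a point satisfying (14).*

**Proof.** Here $C$ denotes constants depending only on $\Lambda$. Replace $Y_k$ by $\mathcal P_kY_k$, so that $\|Y_k\|\le C$. Apply Lemma 2.1 to the augmented vectors
$$p_k=(G_ka,\sqrt\lambda),\qquad q_k=(G_ka^\circ,0),\qquad y=(Y_k,0),$$
and call the resulting value $Q_k$. Put
$$D_k=\|p_k\|^2\ge\lambda,\qquad r_k=\|q_k-\Pi_kq_k\|^2,\qquad \phi_k=\|Y_k-G_kab_k\|^2+\lambda|b_k|^2 .$$
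Then $F(a)=\operatorname{avg}\phi_k+\lambda\|a\|^2$, and (13) gives
$$-4\lambda\|a^\circ\|^2\le\Delta F(a+a^\circ s)\big|_{s=0}=8\lambda\|a^\circ\|^2-8\operatorname{avg}(Q_k/D_k).$$
So $\operatorname{avg}(Q_k/D_k)\le C\lambda$.

By (5), (6) and (12), $Q_k\ge|b_k^\circ|^2r_k^2-C\lambda^2$. Since $\phi_k$ is the squared distance from $(Y_k,0)$ to $p_k\mathbb H$, we also have $\phi_k\le2|b_k^\circ|^2r_k+2\lambda^4$. Hence $\phi_k^2\le8\Lambda^2Q_k+C\lambda^2$. Using $D_k\ge\lambda$,
$$\operatorname{avg}(\phi_k^2/D_k)\le C\lambda. \tag{15}$$

It remains to bound the denominators. We have $\phi_k\ge\lambda|b_k|^2$, and (4) gives $|b_k|^2\le C/D_k$. Thus $\phi_k^2/D_k\ge\lambda^2|b_k|^6/C$. By (15) and Hölder's inequality,
$$\operatorname{avg}|b_k|^2\le(\operatorname{avg}|b_k|^6)^{1/3}\le C\lambda^{-1/3}.$$
Differentiating $J(ta,b/t)$ at $t=1$ and using $\nabla_bJ=0$ gives
$$a\cdot\nabla F(a)=2\lambda\big(\|a\|^2-\operatorname{avg}|b_k|^2\big).$$
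By (13), $\|a\|^2\le\operatorname{avg}|b_k|^2+\|a\|/2$. Therefore $\|a\|^2\le C\lambda^{-1/3}$ and $\operatorname{avg}D_k\le\Lambda\|a\|^2+\lambda\le C\lambda^{-1/3}$. The Cauchy–Schwarz inequality and (15) now yield
$$\operatorname{avg}\phi_k\le\big(\operatorname{avg}(\phi_k^2/D_k)\big)^{1/2}(\operatorname{avg}D_k)^{1/2}\le C\lambda^{1/3}.$$
The $k$th term of (14) is at most $2\phi_k+2\lambda^4$, which proves (14). The last statement follows from Lemma 2.2. □

## 3. Hammerstein and LNL systems as bilinear models

In this section we represent block-oriented systems as separated models and apply the two theorems. Consider
$$w_t=(u_t,\dots,u_{t-n+1})',\qquad z_t=f(h'w_t),\qquad y_t=d+\sum_{j\ge0}\beta_jz_{t-j}+v_t, \tag{16}$$
where all signals are real and only $u_t$ and $y_t$ are measured. Following [4], we merge the first two blocks into $g(w)=f(h'w)$. The last block has frequency response $B(\omega)=\sum_j\beta_je^{-\mathbf ij\omega}$. The case $n=1$, $h=1$ is a Hammerstein system.

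### 3.1. Representation as a separated model

Suppose the data consist of $R$ segments of length $P\geq2$. Let $M=P-1$ and $\omega_k=2\pi k/P$. For a signal $x$ with samples $x_0^r,\dots,x^r_{P-1}$ in segment $r$, put
$$\mathcal D_k^rx=P^{-1/2}\sum_{t=0}^{P-1}e^{-\mathbf i\omega_kt}x_t^r .$$
A function $\xi$ of the window is identified with the signal $\xi(w_t)$. Given real basis functions $\psi_l$, define for $k=1,\dots,M$
$$Y_k=R^{-1/2}(\mathcal D_k^ry)_r,\qquad G_k=R^{-1/2}(\mathcal D_k^r\psi_l)_{r,l}. \tag{17}$$
Omitting $k=0$ removes the offset $d$. We use (2) with these data, so that $\sum_l\psi_la_l$ estimates $g$ and $b_k$ estimates $B(\omega_k)$. This model is exactly separated for every input.

### 3.2. Hammerstein systems with coloured inputs

**Theorem 3.1.** *Let $n=1$ and $h=1$, and let $f$ be non-constant. Let the noise be i.i.d. with zero mean and finite variance, and independent of the input. In either of the following cases, the conclusions of Theorem 2.1 hold almost surely, with $\hat a$ real.*

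*(a) The linear block is a nonzero FIR filter with $L$ taps, and $f$ is a polynomial of degree at most $M$. The input is a stationary ergodic Gaussian process with nonsingular $L\times L$ covariance matrix. Model (1) is the centred time-domain regression, with $a$ the taps and $b$ the non-constant coefficients of $f$.*

*(b) The linear block is stable with $B(\omega_k)\ne0$ for some $k\in\{1,\dots,M\}$. The nonlinearity is $f=\sum_l a_l^\circ\psi_l$, where $1,\psi_1,\dots,\psi_L$ are linearly independent modulo null sets on an interval $\mathcal I$. The segments are steady-state periods of $R\to\infty$ independent experiments with $P$-periodic inputs. The input periods have a common density that is positive on $\mathcal I^P$, and $E\psi_l(u_t)^2<\infty$. The model is (17).*

**Proof.** (a) For $\lambda=0$, a real change of basis for $b$ changes neither $F$ nor $T$. We may therefore use the Hermite polynomials $\mathrm{He}_1,\dots,\mathrm{He}_M$ of the standardized input. If $\Sigma$ is the $L\times L$ input correlation matrix, then
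$$\operatorname{Cov}\big(\mathrm{He}_k(u_{t-l}),\mathrm{He}_j(u_{t-m})\big)=\delta_{kj}\,k!\,(\Sigma_{lm})^k .$$
By the ergodic theorem these covariances are the entries of $\Gamma$. So $\Gamma$ is block diagonal, and its blocks are positive definite by the Schur product theorem. The pair $(u,v)$ is ergodic, which gives Assumption 1.

(b) In periodic steady state, (1) holds exactly with $b_k^\circ=B(\omega_k)$. The law of large numbers gives Assumption 1 and the convergence of each $G_k^*G_k$. Suppose $x$ is in the kernel of one of the limits. Then $\sum_te^{-\mathbf i\omega_kt}\sum_lx_l\psi_l(u_t)=0$ almost everywhere on $\mathcal I^P$. Varying one coordinate shows that $\sum_lx_l\psi_l$ is almost everywhere constant on $\mathcal I$, so $x=0$.

In both cases the data are self-conjugate. □

### 3.3. LNL systems with a nonparametric nonlinearity

We now cut a single record of (16) into $R$ consecutive segments of length $P$. No parametric form or continuity is assumed for $f$.

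**Assumption 4.** The input is strictly stationary and mixing in the sense of ergodic theory. The signal $z_t$ has finite variance and absolutely summable covariances, and $\sum_j(1+j)|\beta_j|<\infty$. The noise is stationary and independent of the input, with zero mean and absolutely summable covariances.

We represent $g$ by a kernel machine. Fix a dense sequence $x_1,x_2,\dots$ in $\mathbb R^n$, and let $\mathcal K_L$ be the span of $\exp(-\|w-x_l\|^2)$, $l\le L$. In (17), take a basis $\psi_l$ of $\mathcal K_L$ that is orthonormal for the empirical distribution of the windows. Functions that agree on the data are identified, so the basis may have fewer than $L$ elements.

Let $(\hat a,\hat b)$ be the limit of the iteration and $\hat g=\sum_l\psi_l\hat a_l$. Its prediction error is
$$\mathcal E=\operatorname{avg}E|e_k|^2,\qquad e_k=(\mathcal D_k\hat g)\hat b_k-(\mathcal D_kg)B(\omega_k).$$
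Here $\mathcal D_k$, expectations and variances refer to one segment of an independent copy of the input.

**Theorem 3.2.** *Let Assumption 4 hold and $\theta\in(0,1)$. There is a constant $C$, depending only on the system and the input process, with the following property. Let $0<\lambda\le1$, $P\ge P_0(\lambda)$ and $L\ge L_0(\lambda,P)$. With probability tending to one as $R\to\infty$, the iteration converges from almost every initial value, and its limit satisfies:*

*(i) $\mathcal E\le C\lambda^{1/3}$.*

*(ii) Suppose in addition that the input is i.i.d. with a density bounded away from zero on an open interval $\mathcal I$, that $n\ge2$ and $h_1h_n\ne0$, that $f$ is not almost everywhere affine on $\{h'w:w\in\mathcal I^n\}$, and that $B(\omega)\ne0$ for all $\omega$. If $\lambda$ is small enough, there is a nonzero $c\in\mathbb H$ such that*
$$\operatorname{avg}|c\hat b_k-B(\omega_k)|^2+\operatorname{Var}(\hat gc^{-1}-g)\le C\lambda^{1/3}. \tag{18}$$

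**Proof.** (i) Let $\mu$ be the law of $w_t$. Norms of functions are taken in $L^2(\mu)$. The union of the spaces $\mathcal K_L$ is dense in $L^2(\mu)$. Indeed, if $\xi$ is orthogonal to it, the convolution of the finite measure $\xi\mu$ with a Gaussian vanishes on a dense set, hence everywhere. Taking Fourier transforms gives $\xi=0$.

Let $g_L$ be the projection of $g$ on $\mathcal K_L$, let $a^\circ$ be its coordinate vector, and put $b_k^\circ=B(\omega_k)$. We verify (12).

The difference $\mathcal D_k(z_{\cdot-j})-e^{-\mathbf i\omega_kj}\mathcal D_kz$ consists of at most $2j$ terms, each of $L^2$ norm $P^{-1/2}\|g\|$ (compare [20, Theorem 2.1]). Hence
$$\big(E|\mathcal D_k(y-v)-(\mathcal D_kg_L)b_k^\circ|^2\big)^{1/2}\le\frac{2\|g\|}{\sqrt P}\sum_jj|\beta_j|+\sqrt P\,\|g-g_L\|\sum_j|\beta_j| .$$
Choose $P_0$ and then $L_0$ so that the right side is at most $\lambda^2/3$ and $\sqrt P\|g-g_L\|\le\lambda$.

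By mixing, the shift by $P$ samples is ergodic. Averages over segments therefore converge almost surely to expectations. Let $S_z$ and $S_v$ be the sums of the absolute covariances of $z$ and $v$ over all lags. Conditionally on the input, the vector $(\mathcal D_k^rv)_r$ has covariance at most $S_vI$. Its contribution to $\mathcal P_kY_k$ thus has mean square norm at most $S_vL/R$. So the last condition in (12) holds with probability tending to one.

By Parseval's identity, $\operatorname{avg}G_k^*G_k\preceq(P/M)I\preceq2I$. Also $\|a^\circ\|\to\|g_L\|\le\|g\|$ and $|b_k^\circ|\le\sum_j|\beta_j|$. Since $E|\mathcal D_kz|^2\le S_z$ for $k\neq0$, the limit of $\|G_ka^\circ\|$ is at most $\sqrt{S_z}+1$. Thus (12) holds with probability tending to one, with $\Lambda$ independent of $\lambda$, $P$ and $L$. Theorem 2.2 gives (14).

On the complexification of $\mathcal K_L$, the form $R^{-1}\sum_r|\mathcal D_k^r\xi|^2$ converges almost surely to $E|\mathcal D_k\xi|^2$ and vanishes on the null space of this limit. As the space is finite dimensional, the form is eventually at least half its limit. The same inequality holds for quaternion coefficients, by splitting them into two complex parts. Apply it to $\xi=\hat g\hat b_k-g_Lb_k^\circ$ and use $\sqrt P\|g-g_L\|\le\lambda$. Then (14) gives (i).

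(ii) Let $E_i$ integrate out the $i$th entry of the window. Put $\chi=(I-E_1)(I-E_n)g$ and $\tau=E\chi^2=E\chi g$. If $\tau=0$, then on $\mathcal I^n$ the function $g$ is the sum of a function free of the first entry and a function free of the last. In the sense of distributions, $h_1h_nf''(h'w)=\partial_1\partial_ng=0$, so $f$ is affine on the stated interval. Hence $\tau>0$.

For $s\ne t$, the window $w_t$ misses $u_s$ or $u_{s-n+1}$. Therefore $E[\chi(w_s)\xi(w_t)]=0$ for every square integrable $\xi$, and
$$E\big[\overline{\mathcal D_k\chi}\,\mathcal D_k\xi\big]=E[\chi\xi].$$
With $c=E[\chi\hat g]/\tau$ we obtain $E[\overline{\mathcal D_k\chi}\,e_k]=\tau(c\hat b_k-B(\omega_k))$ and $E|\mathcal D_k\chi|^2=\tau$. By the Cauchy–Schwarz inequality,
$$|c\hat b_k-B(\omega_k)|^2\le E|e_k|^2/\tau. \tag{19}$$
This bounds the first term of (18). It also shows that $c\ne0$ for small $\lambda$.

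Put $\xi=\hat gc^{-1}-g$. Then
$$(\mathcal D_k\xi)\,c\hat b_k=e_k+(\mathcal D_kg)\big(B(\omega_k)-c\hat b_k\big).$$
By (19), $E|\mathcal D_k\xi|^2\le CE|e_k|^2$ for every $k$ with $|c\hat b_k|\ge\frac12\min_\omega|B(\omega)|$. Again by (19), at most $CP\mathcal E$ indices fail this condition.

Now centre $\xi$, which does not change $\mathcal D_k\xi$ for $k\neq0$. Windows at distance $n$ or more are independent, so $E|\mathcal D_k\xi|^2\le2n\operatorname{Var}\xi$ for every $k$, including $k=0$. Parseval's identity gives
$$P\operatorname{Var}\xi=\sum_{k=0}^{P-1}E|\mathcal D_k\xi|^2\le CP\mathcal E+2n(1+CP\mathcal E)\operatorname{Var}\xi .$$
For $P\ge8n$ and small $\lambda$, the last term is at most $\frac P2\operatorname{Var}\xi$. Thus $\operatorname{Var}\xi\le C\mathcal E$, and (18) follows from (i). □

**Remark 4.** The factor $c$ is the usual exchange of gain between the blocks, and an additive constant in $g$ cannot be distinguished from $d$. For a real estimate of $g$, take the component of $\hat g$ with the largest variance. By (18), it equals a real multiple of $g$ plus a constant, up to a relative $L^2$ error $O(\lambda^{1/6})$. Splitting $g$ into $h$ and $f$ is then a static problem. Theorem 3.2 establishes consistency only. We make no claim of an optimal rate, and $L_0$ may grow exponentially with $n$.

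## 4. Examples

We give four analytic examples, all with exact data and $\lambda=0$. They use the following observation, which also holds for $\theta=1$.

Restrict the iteration to a real subspace that it leaves invariant. Let $O\subset\Omega$ be a compact set of unit vectors of this subspace on which $F$ is constant and smaller than at all other unit vectors in a compact neighbourhood $\mathcal N$. The points of $O$ are fixed by $T$. For small $\varepsilon$, the set $\{a\in\mathcal N:F(a)<F(O)+\varepsilon\}$ is so close to $O$ that the normalized iteration maps it into $\mathcal N$. Since $F$ does not increase, this set is invariant. If $F(O)>0$, an open set of initial values therefore never approaches the true parameters, and we call $O$ a *trap*.

**Example 1 (the real iteration fails for a Hammerstein system).** In Theorem 3.1(a), take two taps, a quadratic nonlinearity and lag-one input correlation $-0.7$. In the basis $(1,\pm1)'$, the blocks $\Gamma_1$ and $\Gamma_2$ are proportional to $\operatorname{diag}(0.3,1.7)$ and $\operatorname{diag}(1.49,0.51)$. After rescaling the coordinates, they are proportional to $\operatorname{diag}(\epsilon,1)$ and $\operatorname{diag}(1,\epsilon)$, where $\epsilon^2=9/149$.

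Take $a^\circ=(1,1)'$ in these coordinates, and let the two Hermite terms contribute equal output variance. With $m=(1-\epsilon)/(1+\epsilon)>1/2$ and real $s$,
$$F_\infty(s+1,s-1)\ \propto\ \sum_\pm\frac1{1+s^2\pm2ms}=2+2(4m^2-1)s^2+O(s^4).$$
This is a nondegenerate false minimum, so it persists for large $N$. The real iteration has a trap, whereas the quaternion iteration converges from almost every initial value.

**Example 2 (four components are needed).** Let $V\subset\mathbb H$ be a real subspace of dimension $r\le3$. For real data, (4) leaves $V^L$ invariant. The choices $V=\mathbb R$ and $V=\mathbb C$ give the real and the complex iteration.

Take $L=r+1$. Index the blocks by the unit vectors $m\in\mathbb R^r$ of the form $\pm e_i$ or $(\pm e_i\pm e_j)/\sqrt2$ with $i<j$. Put
$$G_m=\begin{bmatrix}1&-m'\\0&I/4\end{bmatrix},\qquad a^\circ=(1,0,\dots,0)',\qquad b_m^\circ=1.$$
In an orthonormal basis of $V$, write the first entry of $a$ as $s\in\mathbb R^r$ and the other entries as the rows of $W\in\mathbb R^{r\times r}$. Normalize $\|W\|_F^2=r$ and put $\epsilon=r/16$. Then
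$$F(s,W)=\operatorname{avg}\frac{\epsilon}{\epsilon+\|s-W'm\|^2}.$$
Since $\operatorname{avg}mm'=I/r$, Jensen's inequality gives $F(0,W)\ge\epsilon/(1+\epsilon)$. Equality holds exactly when $\|W'm\|=1$ for all $m$, that is, when $WW'=I$. The function $F$ is even in $s$, and at these points its Hessian in $s$ is
$$\frac{2\epsilon}{(1+\epsilon)^2}\Big(\frac4{r(1+\epsilon)}-1\Big)I\succ0,$$
because $r(1+\epsilon)\le57/16$. So $\{s=0,\ WW'=I\}$ is a trap.

**Example 3 (no fixed rank can replace the quaternions).** The usual over-parameterization replaces $ab_k$ by $U\gamma_k$, with $U\in\mathbb R^{L\times r}$ and $\gamma_k\in\mathbb R^r$. Given any $r$, take $L=r+1$ with basis $e_0,\dots,e_r$. Let $a^\circ=e_0$, let all entries of $b^\circ$ be one, and choose $2r$ blocks with
$$(G_{i,\pm}'G_{i,\pm})^{-1}=(e_i\pm e_0)(e_i\pm e_0)'+\epsilon I,\qquad i=1,\dots,r.$$
In the metric $G'G$, the squared distance from $e_0$ to the hyperplane with normal $\nu$ is $(\nu'e_0)^2/(\nu'(G'G)^{-1}\nu)$. If the range of $U$ is the hyperplane with normal $(1,x)$, the reduced cost is therefore
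$$\frac1{2r}\sum_{i,\pm}\frac1{(x_i\pm1)^2+\epsilon(1+\|x\|^2)} .$$
This function is even and positive, and its Hessian at $x=0$ tends to $(6/r)I$ as $\epsilon\to0$. For small $\epsilon>0$, the rank-$r$ cost has a false local minimum, although Theorem 2.1 applies to the model.

**Example 4 (separation cannot be dropped).** Let $L=M=2$ and $a^\circ=b^\circ=(1,0)'$. Observe the four quantities
$$a_1b_2,\qquad a_2b_1,\qquad a_1b_1+a_2b_2,\qquad a_2b_2/2 .$$
Then $Y=(0,0,1,0)'$ and $A$ has full column rank. For $a=(x,1)'$,
$$4F=\min_b\Big(|b_1|^2+\big(|x|^2+\tfrac14\big)|b_2|^2+|1-xb_1-b_2|^2\Big)=\Big(1+|x|^2+\frac1{|x|^2+1/4}\Big)^{-1}.$$
This has a strict local minimum at $x=0$, with value $1/5$. The class of $(0,1)'$ is thus a trap over $\mathbb R$, $\mathbb C$ and $\mathbb H$. Repeating the four observations gives the same cost for arbitrarily large $N$.

## 5. Conclusion

For separated bilinear models under persistent excitation, running the damped alternating least squares iteration over the quaternions removes its traps once enough data are available. The iteration then returns the global least squares estimate of the original model from almost every initial value, for any condition number. Four is the least number of components for which this holds. A regularized version needs no excitation condition and gives a convergent and consistent iteration for the kernel machine formulation of LNL systems, under the conditions of Theorem 3.2. We have not treated the undamped case $\theta=1$, and we have not bounded the number of iterations spent near saddle points.
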